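# Gaussian Augmentation Removes the Spurious Minima of Mutual Information for Symmetric Sources with Finite Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Independent Component Analysis (ICA), the global minima of the mutual information separate all the non-gaussian sources, but its local minima need not. We show that the spurious minima disappear when enough gaussian noise is added to the sphered mixture and enough channels of pure gaussian noise are appended to it. Suppose that the non-gaussian sources are symmetric, with bounded twelfth moments and with kurtoses of either sign bounded away from zero. Then a fixed noise level and a fixed number of gaussian channels, both independent of the number of sources, make every local minimum on the orthogonal group a separating matrix. For arbitrary symmetric sources with all moments finite, the same holds with quadratically many channels and a noise level that depends on the sources. Differencing and thinning the data reduce every mixture of finite-variance sources to this case. The results concern the exact population objective, and the noise levels are not made explicit.

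## 1 Introduction

Comon [1] proved that a full-rank mixture of independent sources, at most one of them gaussian, is separated by minimizing the mutual information between the outputs. Boscolo, Pan and Roychowdhury [2] considered mixtures with any number of gaussian sources. They showed that the same objective has minima that extract all the non-gaussian sources, and that the gaussian ones play no part in locating these minima. An algorithm, however, finds only a local minimum, so one needs to know whether there are others.

Boscolo and Roychowdhury [3] took up this question and excluded spurious minima for two identically distributed, symmetric, nearly gaussian sources. Pham and Vrins [4], and later Vrins, Pham and Verleysen [5], proved that spurious minima do occur for multimodal sources. Positive results in arbitrary dimension concern polynomial substitutes for the entropy. Delfosse and Loubaton [6] treated the kurtosis of a single output, and Jin [7] recently proved that the entrywise $\ell_4$ norm has no spurious local maxima on the orthogonal group. For Comon's sum of squared cumulants, Jacobi-type algorithms are known to converge to a stationary point [8]. We know of no result that excludes spurious minima of the exact mutual information for a general class of sources in arbitrary dimension.

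In this paper we obtain such a result by using gaussian signals as a tool. We add gaussian noise to the data and append gaussian channels, which changes neither the objective's form nor the unmixing directions. We prove two theorems, in which any number of the original sources may be gaussian.

- Suppose the non-gaussian sources are symmetric and first differ from the gaussian at a common order $r$. Suppose also that their $r$-th cumulants are bounded away from zero and their moments of order $2r+4$ are bounded. Then a noise level and a number of gaussian channels that **do not depend on the number of sources** remove all spurious minima (Theorem 1). If the cumulants have a common sign, the noise alone suffices.
- For any $K$ symmetric non-gaussian sources with all moments finite, the same conclusion holds once the total number of channels exceeds $K(K+1)/2$. The noise level then depends on the sources (Theorem 2).

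In both cases the objective can be decreased at first or second order from every non-separating matrix. The proof also shows that enough gaussian channels remove the spurious maxima of Comon's cumulant contrast of even order.

The approximation of negentropy by squared cumulants is classical [9, 1]. We need it for two derivatives, with a relative error that is uniform in the dimension. The main difficulty is then to handle cumulants of opposite signs, which can cancel within an output. For equal signs we use a rotation built at a largest entry, as in [7]. The use of spare dimensions to make a Lagrange multiplier positive semidefinite comes from low-rank semidefinite programming [10].

## 2 Augmented Mixture and Objective Function Definition

Let $x=As$, where $s_1,\dots,s_N$ are independent with zero mean and unit variance. The first $K$ sources are non-gaussian and the others are gaussian. The data are sphered, so $A$ is orthogonal. Choose $0<t<1$ and $n\ge N$, and form
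$$\tilde x=\begin{pmatrix}\sqrt t\,x+\sqrt{1-t}\,z\\ z'\end{pmatrix},\tag{1}$$
where $z\in\mathbb R^N$ and $z'\in\mathbb R^{n-N}$ are standard gaussian vectors, independent of each other and of $x$.

Since $A^Tz$ is standard gaussian, $\tilde x$ is again a sphered ICA mixture. It has $K$ non-gaussian sources, $M=n-K$ gaussian sources, and mixing matrix $\operatorname{diag}(A,I)$. Up to a constant, the mutual information of the outputs $y=B\tilde x$ is
$$F(B)=\sum_{i=1}^nH(y_i),\qquad BB^T=I,\tag{2}$$
where $H$ denotes differential entropy. This is the objective of [2]. A change of coordinates lets us take $A=I$.

Write $b_i$ for the $i$-th row of $B$, regarded as a column vector, and $u_i\in\mathbb R^K$ for its first $K$ entries. For $v\in\mathbb R^K$ with $|v|<1$, let $f_v$ be the density of $\sum_{j\le K}v_js_j+\sqrt{1-|v|^2}\,Z$, where $Z$ is an independent standard gaussian variable with density $\phi$. Let $J(v)=D(f_v\|\phi)$ be the relative entropy. Then
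$$F(B)=\frac n2\log(2\pi e)-\sum_{i=1}^nJ(\sqrt t\,u_i).\tag{3}$$

We call $B$ **separating** if each of its first $K$ columns contains an entry $\pm1$. Such a matrix has zero mutual information. Applied to the noise-free vector $(x,0)$, it returns every non-gaussian source exactly, up to sign and order.

We call $B$ **stable** if there is no smooth curve of orthogonal matrices with $B(0)=B$ and $F(B(\theta))\le F(B)-c\theta^2$ for some $c>0$ and all small $\theta>0$. Every local minimum is stable. Our aim is to show that stable matrices are separating.

## 3 Optimality Conditions at Low Signal-to-Noise Ratio

Fix an even $r\ge4$ and $\mu<\infty$. In this section we assume:

**(A)** Each $s_j$, $j\le K$, is symmetric, its cumulants of orders $3,\dots,r-1$ vanish, and $\mathbb E s_j^{2r+4}\le\mu$.

Let $\kappa_j$ be the $r$-th cumulant of $s_j$. It may be zero, and we set $\kappa_j=0$ for $j>K$. Constants $C$ depend only on $r$ and $\mu$. The symbol $o(1)$ denotes a quantity that tends to zero with $t$, uniformly in $K$, in the source laws and in $|v|^2\le t$.

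Fix such a $v$ and put
$$f=f_v,\qquad \ell=\log(f/\phi),\qquad \alpha=\sum_jv_j^r\le t^2,\qquad \kappa(v)=\sum_j\kappa_jv_j^r .$$
For $|v'|^2\le t$ we have
$$J(v')=G(v')+D(f_{v'}\|f),\qquad G(v')=\int f_{v'}\,\ell .\tag{4}$$
We estimate the two terms separately.

**The density.** The characteristic function of $f_v$ is $e^{-\omega^2/2}\prod_jm_j(v_j\omega)$, where $m_j(\xi)=e^{\xi^2/2}\,\mathbb Ee^{\mathrm i\xi s_j}$. By (A) and Taylor's formula,
$$m_j(\xi)=1+\sum_{k=r}^{2r-2}c_{jk}(\mathrm i\xi)^k+R_j(\xi),\qquad |R_j^{(a)}(\xi)|\le C|\xi|^{\max(2r-a,0)}e^{\xi^2}\quad(a\le2r+4).$$
Only even $k$ occur, $|c_{jk}|\le C$, and $c_{jr}=\kappa_j/r!$.

Let $q=2r+2$. For a function $g$ of $\omega$, put $[g]=\sum_{a\le q}|g^{(a)}(\omega)|/a!$, so that $[gh]\le[g][h]$. With $\partial_j=\partial/\partial v_j$ and $p=0,1,2$, the expansion gives
$$[\partial_j^pR_j(v_j\omega)]\le C|v_j|^{2r-p}(1+|\omega|)^{2r}e^{t\omega^2},$$
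$$[\partial_j^p(m_j(v_j\omega)-1)]\le C|v_j|^{r-p}(1+|\omega|)^{2r}e^{t\omega^2},$$
$$[m_j(v_j\omega)]\le1+Cv_j^2(1+\omega^2)e^{v_j^2\omega^2}\le e^{Cv_j^2(1+\omega^2)}.$$
Hence any product $\Pi$ of distinct factors $m_j(v_j\omega)$ satisfies $[\Pi]\le e^{Ct(1+\omega^2)}$. By telescoping, $[\Pi-1]\le C\alpha(1+|\omega|)^{2r}e^{Ct(1+\omega^2)}$.

Put $\|h\|=\sup_y(1+|y|)^q|h(y)|$. If $[g]\le\lambda e^{\omega^2/4}$, then the inverse Fourier transform of $e^{-\omega^2/2}g$ has norm at most $C\lambda$. Let $\mathrm{He}_k$ denote the Hermite polynomials. For small $t$, for $p=1,2$ and for $j\ne l$, we obtain
$$\begin{gathered}\|f-\phi\|\le C\alpha,\qquad \|\partial_j\partial_lf\|\le C|v_jv_l|^{r-1},\\ \Big\|\partial_j^pf-\sum_kc_{jk}\,\partial_j^p(v_j^k)\,\mathrm{He}_k\,\phi\Big\|\le C\alpha|v_j|^{r-p}.\end{gathered}\tag{5}$$
In the last bound we used $v_j^r\le\alpha$.

**The first term of (4).** The density $f$ is bounded, and Jensen's inequality gives $f(y)\ge e^{-y^2}/C$. Hence $|\ell|\le C(1+y^2)$. By (5) and dominated convergence, $G$ is twice continuously differentiable.

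The inequality $|\log\xi|\le(1+|\log\xi|)|\xi-1|$ gives
$$|\ell|\,\phi\le C(1+y^2)|f-\phi|\le C\alpha(1+|y|)^{-2r}.$$
On each fixed bounded interval, $\ell=(f-\phi)/\phi+O(\alpha^2)$. Moreover $\int\mathrm{He}_r(f-\phi)=\kappa(v)$. Splitting the integrals at a large constant therefore yields
$$\int|\ell|(1+|y|)^{-q}=o(1),\qquad \int\ell\,\mathrm{He}_r\phi=\kappa(v)+o(1)\alpha,\qquad \Big|\int\ell\,\mathrm{He}_k\phi\Big|\le C\alpha\quad(k\le2r-2).$$
Pairing (5) with $\ell$, we find that at $v'=v$
$$\partial_j^pG=\frac{\partial_j^p(v_j^r)}{r!}\big(\kappa_j\kappa(v)+o(1)\alpha\big)\quad(p=1,2),\qquad \partial_j\partial_lG=o(1)|v_jv_l|^{r-1}\quad(j\neq l).\tag{6}$$

**The second term of (4).** Put $h=\mathrm{He}_r-\kappa(v)$ and $d=\kappa(v')-\kappa(v)$. Then $\int hf=0$, $\int hf_{v'}=d$ and $\int h^2f=r!+o(1)$.

The function $\psi(\xi)=1+\xi+\xi^2/2$ is positive and satisfies $|\log\psi(\xi)-\xi|\le C|\xi|^{2+1/(2r)}$. Also $\int|h|^{2+1/(2r)}f_{v'}\le C$, by (5). The variational inequality for relative entropy gives
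$$D(f_{v'}\|f)\ge\int f_{v'}\log\psi(\lambda h)-\log\int f\psi(\lambda h)\ge\lambda d-C|\lambda|^{2+1/(2r)}-\frac{\lambda^2}2\big(r!+o(1)\big).$$
Since $|d|\le Ct^2$, the choice $\lambda=d/r!$ yields
$$D(f_{v'}\|f)\ge(1-o(1))\frac{(\kappa(v')-\kappa(v))^2}{2\,r!}.\tag{7}$$

**The conditions.** Apply (4) and (7) at each $v=\sqrt t\,u_i$ and multiply by $(r-1)!\,t^{-r}$. This gives a twice continuously differentiable minorant of the rescaled sum in (3), which touches it at $B$. If $B$ is stable, then along every curve $Be^{\theta\Omega}$ with $\Omega$ skew-symmetric, the minorant has zero first derivative and nonpositive second derivative at $\theta=0$.

Write the Euclidean gradient of the minorant as $B\Lambda$. The first condition says that $\Lambda$ is symmetric. Its last $M$ columns vanish, and hence so do its last $M$ rows. Let $\Delta_i$ be the rows of $\Delta=B\Omega$. The second derivative is the Euclidean Hessian in the direction $\Delta$ minus $\sum_i\Delta_i^T\Lambda\Delta_i$. Put
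$$T_i=\sum_{j\le K}\kappa_jb_{ij}^r,\qquad a_i=\sum_{j\le K}b_{ij}^r .$$
The mixed derivatives in (6) and the error in (7) are controlled by the Cauchy–Schwarz inequality
$$\Big(\sum_{j\le K}|b_{ij}|^{r-1}|\Delta_{ij}|\Big)^2\le a_i\sum_{j\le K}b_{ij}^{r-2}\Delta_{ij}^2 .$$
We have proved the following.

**Lemma 1.** *For every $\varepsilon>0$ there is $t_0(r,\mu,\varepsilon)>0$ with the following property. Assume (A) and $t\le t_0$. For every stable $B$ there is a symmetric matrix $\Lambda$, zero outside its leading $K\times K$ block, such that*
$$\big|(\Lambda b_i)_j-\kappa_jT_ib_{ij}^{r-1}\big|\le\varepsilon a_i|b_{ij}|^{r-1}\qquad(i\le n,\ j\le K),\tag{8}$$
*and, for every $\Delta=B\Omega$ with $\Omega$ skew-symmetric,*
$$r\sum_i\Big(\sum_{j\le K}\kappa_jb_{ij}^{r-1}\Delta_{ij}\Big)^2+\sum_i\sum_{j\le K}\big((r-1)\kappa_jT_i-\varepsilon a_i\big)b_{ij}^{r-2}\Delta_{ij}^2\le\sum_i\Delta_i^T\Lambda\Delta_i .\tag{9}$$

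## 4 Excluding the Mixing Extrema

This section is purely algebraic. Let $(B,\Lambda)$ satisfy (8) and (9) with $\varepsilon\le1$, and assume $\delta\le|\kappa_j|\le1/\delta$ for $j\le K$. Constants now depend only on $r$ and $\delta$.

Suppose that $B$ is not separating. If $b_{ij}=\pm1$ for some $j\le K$, delete row $i$ and column $j$ of $B$, and row and column $j$ of $\Lambda$. This preserves (8), (9), the value of $M$, and the positive semidefiniteness of $\Lambda$ if it holds. We may therefore assume that $K\ge1$ and
$$p_{ij}:=b_{ij}^2<1\quad(j\le K),\qquad \mathcal E:=\sum_ia_i^2>0 .$$

### 4.1 Notation and Basic Bounds

Put $W_{ij}=b_{ij}(\Lambda b_i)_j$ and $W^0_{ij}=\kappa_jT_ib_{ij}^r$. Both vanish for $j>K$, and
$$|W_{ij}-W_{ij}^0|\le\varepsilon a_ib_{ij}^r,\qquad \sum_jW_{ij}=b_i^T\Lambda b_i,\qquad \sum_iW_{ij}=\Lambda_{jj}.\tag{10}$$

Give row $i$ the sign of $T_i$ and column $j$ the sign of $\kappa_j$, counting zero as positive. An entry is *concordant* if these two signs agree, and *discordant* otherwise. Let $P_i$ and $\nu_i$ be the sums of $|\kappa_j|b_{ij}^r$ over the concordant and the discordant entries of row $i$. Then
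$$\tau_i:=|T_i|=P_i-\nu_i,$$
and $a_i$ is comparable to $\tau_i+\nu_i$. Let $d_i$ be the vector obtained from $b_i$ by setting its concordant entries to zero, and let $\beta_i=|d_i|^2$.

Split $b_i=b_i^++b_i^-$ according to the signs of the columns. Whatever the sign of row $i$, we have $d_i^T\Lambda(b_i-d_i)=(b_i^+)^T\Lambda b_i^-$. The columns of $B$ are orthogonal, so these terms sum to zero over $i$. Therefore
$$\sum_id_i^T\Lambda d_i=\sum_id_i^T\Lambda b_i,\qquad |d_i^T\Lambda b_i+\tau_i\nu_i|\le\varepsilon a_i^2 .\tag{11}$$

Next define
$$k_{ij}=\max(\kappa_jT_i,0)\,b_{ij}^{r-2},\qquad \bar k_{ij}=\max(-\kappa_jT_i,0)\,b_{ij}^{r-2},$$
$$V_{ij}=k_{ij}p_{ij},\qquad V=\sum_{i,j}V_{ij}=\sum_i\tau_iP_i,\qquad \Theta_{mi}=(r-1)\sum_l\bar k_{ml}\,p_{il}.$$
The number $\Theta_{mi}$ measures the negative curvature of row $m$ in the direction $b_i$. By Hölder's inequality,
$$\Theta_{mi}\le(r-1)\tau_m\nu_m^{1-2/r}\Xi^{2/r},$$
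where $\Xi=\nu_i$ if rows $m$ and $i$ have the same sign, and $\Xi=P_i\ge\nu_i$ otherwise.

Put $\chi=(r-1)/r$. For $\xi\ge0$ we have $\xi^{2/r}\le1-\frac2r+\frac2r\xi$, and also $\xi^{2/r}\le1+\frac4r(\sqrt\xi-1)\le1+\frac\xi r$. Hence
$$\Theta_{mi}\le(r-1-2\chi)\tau_m\nu_m+2\chi\tau_m\nu_i\qquad\text{for rows of the same sign},\tag{12}$$
$$\Theta_{mi}\le(r-1)\tau_m\nu_m+\chi\tau_mP_i\qquad\text{for all rows},\tag{13}$$
$$\Theta_{mi}\le C\sqrt{\tau_m\nu_m}\,(a_m+a_i)\qquad\text{for all rows}.\tag{14}$$
The last bound follows directly from the Hölder estimate, since $r\ge4$.

Let $Q$ be any nonnegative matrix whose row and column sums are at most one. Hölder's inequality also gives
$$\sum_{m,i}Q_{mi}\,a_m\sum_{l\le K}b_{ml}^{r-2}p_{il}\le\sum_{m,i}Q_{mi}\,a_m^{2-2/r}a_i^{2/r}\le\mathcal E .\tag{15}$$

We shall test (9) with plane rotations $\Omega=b_iw^T-wb_i^T$. For these,
$$\begin{gathered}\Delta_m=\mathbf 1_{m=i}\,w-\langle b_m,w\rangle b_i,\\ \sum_m\Delta_m^T\Lambda\Delta_m=w^T\Lambda w-2\langle b_i,w\rangle\,w^T\Lambda b_i+|w|^2\,b_i^T\Lambda b_i .\end{gathered}\tag{16}$$

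### 4.2 Rotations That Unbalance an Output

Take $w=d_i$ in (16). Then $\Delta_{ij}=-\beta_ib_{ij}$ on the concordant entries of row $i$, and $\Delta_{ij}=(1-\beta_i)b_{ij}$ on the discordant ones. Apart from the $\varepsilon$ term, row $i$ contributes
$$r(\nu_i+\beta_i\tau_i)^2+(r-1)\tau_i\big(\beta_i^2P_i-(1-\beta_i)^2\nu_i\big)$$
to the left side of (9).

A row $m\ne i$ contributes at least $-Q_{mi}\Theta_{mi}$, where
$$Q_{mi}=\langle b_m,d_i\rangle^2=\langle b_m^+,b_i^+\rangle^2 .$$
With zero diagonal, $Q$ is symmetric and has row sums $\beta_i(1-\beta_i)$. By (13), the total loss over all $i$ is at most
$$\sum_i\beta_i(1-\beta_i)\Big((r-1)\tau_i\nu_i+\frac\chi2(\tau_i^2+P_i^2)\Big)\le\sum_i\Big(\beta_i(r-1+\chi)\tau_i\nu_i+\chi\beta_i\tau_i^2+\frac\chi8\nu_i^2\Big).$$
By (15), the $\varepsilon$ terms total at most $2\varepsilon\mathcal E$. By (10), (11) and (16), the right sides of (9) add up to at most
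$$\sum_i\big((2\beta_i-1)\tau_i\nu_i+\beta_i\tau_i^2\big)+C\varepsilon\mathcal E .$$
Collecting terms, we obtain $\sum_iX_i\le C\varepsilon\mathcal E$, where
$$X_i=\Big(r-\frac\chi8\Big)\nu_i^2+\big(2-r+(3r-3-\chi)\beta_i\big)\tau_i\nu_i+\big((2r-1)\beta_i^2-(1+\chi)\beta_i\big)\tau_i^2 .\tag{17}$$
In particular $X_i\ge\nu_i^2-C\tau_i^2$. For small $\varepsilon$ it follows that
$$\mathcal E\le C\sum_i\tau_i^2\le CV.\tag{18}$$
Thus cumulants of opposite signs cannot cancel almost completely in all the outputs.

### 4.3 Rotations of an Output Towards a Source

Take $w=e_j$, the $j$-th coordinate vector, with $j\le K$. Then $\Delta_{ij}=1-p_{ij}$, and $\Delta_{ml}^2=p_{mj}p_{il}$ for all other entries. The right side of (9) equals $\sum_{l\ne j}W_{il}+\sum_{m\ne i}W_{mj}$.

Let $S^0_{ij}$ and $S_{ij}$ denote this expression with $W$ replaced by $W^0$ and by $(V_{ml})$, respectively. Then $S^0_{ij}\le S_{ij}$, and (9) gives
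$$(r-1)\big(k_{ij}(1-p_{ij})^2+p_{ij}S_{ij}\big)\le S^0_{ij}+(r-1)\bar k_{ij}+\sum_mp_{mj}\Theta_{mi}+\varepsilon\,g_{ij},\tag{19}$$
where
$$g_{ij}=a_i^2+\sum_ma_mb_{mj}^r+a_ib_{ij}^{r-2}+\sum_mp_{mj}a_m\sum_{l\le K}b_{ml}^{r-2}p_{il}.$$
The matrix with entries $\sum_{j\le K}p_{mj}p_{ij}$ has row and column sums at most one. Hence (15) gives $\sum_i\sum_{j\le K}p_{ij}g_{ij}\le4\mathcal E$.

**Cumulants of a common sign.** In this case $a_ib_{ij}^{r-2}\le k_{ij}/\delta^2$ for all $j\le K$. Choose an entry at which $k_{ij}$ is largest, and write $k,p,S$ for the values there. Then $k>0$ and $S\le2k(1-p)$. If $\varepsilon\le\delta^2/4$, condition (9) for this rotation gives
$$\tfrac{11}4\big(k(1-p)^2+pS\big)\le\tfrac54S .$$
But $k(1-p)^2+pS$ is positive and at least $S/2$, a contradiction. This settles the case of a common sign for every $M$.

**Matrices with small entries.** Return to arbitrary signs, and suppose that $p_{ij}\le p_0$ for all $i$ and all $j\le K$. Multiply (19) by $p_{ij}$ and sum over the concordant entries with $j\le K$. For these entries $\bar k_{ij}=0$ and $S^0_{ij}\le\tau_i^2+\sum_mV_{mj}$. We obtain
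$$\sum_i\big((r-2)\tau_iP_i-(1-\beta_i)\tau_i^2\big)\le\sum_{m,i}Q_{mi}\Theta_{mi}+C(\varepsilon+p_0)\mathcal E,\tag{20}$$
where now $Q_{mi}=\sum_jp_{mj}p_{ij}$, summed over the $j\le K$ that are concordant for row $i$.

For fixed $i$, these weights sum to at most $1$. For fixed $m$, they sum to at most $1-\beta_m$ over the rows $i$ of the same sign, and to at most $\beta_m$ over the rows of opposite sign. For same-sign pairs we use (12) and
$$2\tau_m\nu_i\le\tfrac12\tau_m^2+2\nu_i^2 .$$
For opposite-sign pairs we use (13) and
$$\tau_mP_i\le2\tau_m^2+\tfrac18P_i^2\le2\tau_m^2+\tfrac2{15}\tau_i^2+2\nu_i^2 .$$
Then (20) implies $\sum_iY_i\le C(\varepsilon+p_0)\mathcal E$, where
$$Y_i=\Big(r-3-\frac{19}{30}\chi+\beta_i-\frac32\chi\beta_i\Big)\tau_i^2+(2\chi-1-2\chi\beta_i)\tau_i\nu_i-2\chi\nu_i^2 .$$

Add (17). The coefficient of $\beta_i\tau_i\nu_i$ in the sum is positive, so that term can be dropped. Minimizing the coefficient of $\tau_i^2$ over $\beta_i$ gives
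$$X_i+Y_i\ge\Big(r-3-\frac{19\chi}{30}-\frac{25\chi^2}{16(2r-1)}\Big)\tau_i^2-(r-1-2\chi)\tau_i\nu_i+\Big(r-\frac{17\chi}8\Big)\nu_i^2 .$$
For $r=4$ the right side is at least $0.39\,\tau_i^2-1.5\,\tau_i\nu_i+2.4\,\nu_i^2$. For $r\ge6$ it is at least $(r-4)\tau_i^2-(r-2)\tau_i\nu_i+(r-3)\nu_i^2$. Both forms are positive definite, so $\mathcal E\le C(\varepsilon+p_0)\mathcal E$.

Fix $p_0=p_0(r,\delta)>0$ so small that this is impossible when $\varepsilon\le p_0$. Then some $p_{ij}$ with $j\le K$ exceeds $p_0$, and consequently
$$\mathcal E\ge p_0^{\,r}.\tag{21}$$

### 4.4 Rotations Involving the Gaussian Sources

Let $M\ge1$, let $w$ be supported on the first $K$ coordinates, and let $l>K$. For $\Omega=e_lw^T-we_l^T$, the first $K$ coordinates of $\Delta_m$ are those of $b_{ml}w$. The right side of (9) is then $w^T\Lambda w$. Averaging over the $M$ choices of $l$ gives
$$\Lambda+\operatorname{diag}(\gamma_1,\dots,\gamma_K,0,\dots,0)\succeq0,\qquad \gamma_j=\frac CM\sum_m\rho_ma_mb_{mj}^{r-2},$$
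where $\rho_m=\sum_{l>K}p_{ml}$.

Since $\rho_m\le1$ and $\sum_m\rho_m=M$, we have $\gamma_j\le C/M$ and
$$\sum_j\gamma_j\le\frac CM\sum_m\rho_ma_m\le C\sqrt{\mathcal E/M}.$$
Let $\eta>0$ be a small constant, to be chosen last, and assume $\varepsilon\le\eta$. By (21), there is $L=L(r,\delta,\eta)$ such that $M\ge L$ implies
$$\max_j\gamma_j\le\eta,\qquad \sum_j\gamma_j\le\eta\,\mathcal E .\tag{22}$$
If $\Lambda\succeq0$, we may instead take $\gamma=0$, and (22) holds for every $M$. We now draw two consequences from (22).

First, the discordant entries carry little weight. Indeed $\sum_id_i^T\Lambda d_i\ge-\sum_j\gamma_j$, so (11) gives
$$\sum_i\tau_i\nu_i\le2\eta\,\mathcal E .\tag{23}$$

Second, no source can be nearly, but not exactly, extracted. Let $b=|b_{ij}|$ be close to $1$, with $j\le K$, and put $w=b_i-\operatorname{sgn}(b_{ij})e_j$. Then $|w|^2=2(1-b)$, and $W_{ij}\ge\delta^2/2$ if $\varepsilon$ and $1-b$ are small. Since $|W_{ml}|\le Cb_{ml}^4$ for all entries, (10) gives
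$$-2\eta(1-b)\le w^T\Lambda w=\sum_{l\ne j}W_{il}+\sum_{m\ne i}W_{mj}-\frac{2(1-b)}bW_{ij}\le C(1-b)^2-\delta^2(1-b).$$
For small $\eta$ and $1-b$, this forces $b=1$. The lower bound on the cumulants was used only for column $j$, so we have the following statement.

**Lemma 2.** *There is $c_1=c_1(r,\delta)>0$ with the following property. Suppose that $\Lambda$ is as in (8) with $\varepsilon\le c_1$, that $\Lambda\succeq-c_1I$, that $|\kappa_l|\le1/\delta$ for all $l$, and that $|\kappa_j|\ge\delta$. Then $p_{ij}\ge1-c_1$ implies $p_{ij}=1$.*

Take $\eta\le c_1$. After our deletions, we then have $p_{ij}<1-c_1$ for all $j\le K$. Define
$$h_{ij}=3k_{ij}(1-p_{ij})^2+(3p_{ij}-1)S_{ij},\qquad \mathcal X=\sum_i\sum_{j\le K}p_{ij}\max(h_{ij},0).$$
Inequalities (19), (14) and (23), with Cauchy–Schwarz, give
$$\mathcal X\le(r-1)\sum_i\tau_i\nu_i+C\Big(\mathcal E\sum_i\tau_i\nu_i\Big)^{1/2}+4\varepsilon\mathcal E\le C\sqrt\eta\,\mathcal E .\tag{24}$$

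To bound $\mathcal X$ from below, write $V=V_1+V_2+V_3$. The three parts collect the entries with $p_{ij}<\frac14$, with $\frac14\le p_{ij}<\frac13$, and with $p_{ij}\ge\frac13$. Note that
$$\sum_i\sum_{j\le K}p_{ij}S_{ij}\le2\sum_{i,j}V_{ij}(1-p_{ij}).$$
Summing $p_{ij}h_{ij}$ over the third class gives
$$\mathcal X\ge3c_1^2V_3 .$$
Summing over the first two classes gives
$$\mathcal X\ge\sum_{p_{ij}<1/3}V_{ij}(1-p_{ij})(1-3p_{ij})-2V_3\ge\tfrac3{16}V_1-2V_3 .$$
On the second class $h_{ij}\ge\frac43k_{ij}-\frac14S_{ij}$, so
$$\mathcal X\ge\tfrac43V_2-\tfrac12(V_1+V_2+V_3).$$
These three inequalities bound $V_3$, $V_1$ and $V_2$ in turn, and hence $V\le C\mathcal X$.

Together with (18) and (24), this yields $\mathcal E\le C\sqrt\eta\,\mathcal E$. For sufficiently small $\eta=\eta(r,\delta)$, this contradicts $\mathcal E>0$. We have established:

**Proposition 1.** *There are $\varepsilon_0>0$ and $L$, depending only on $r$ and $\delta$, with the following property. Let $\delta\le|\kappa_j|\le1/\delta$ for $j\le K$, and let $(B,\Lambda)$ satisfy the conclusions of Lemma 1 with $0\le\varepsilon\le\varepsilon_0$. Then $B$ is separating in each of these cases:*

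*(a) $M\ge L$;*

*(b) $\Lambda\succeq0$;*

*(c) $\kappa_1,\dots,\kappa_K$ have a common sign.*

The cumulant of order $r$ of a noise-free output is $T_i$. Every local maximum of $\sum_iT_i^2/(2r)$ satisfies (8) and (9) with $\varepsilon=0$. In cases (a) and (c), therefore, **Comon's contrast $\sum_i\operatorname{cum}_r(y_i)^2$ has no spurious local maxima**. This statement needs neither symmetry nor added noise.

For the mutual information, the moment bound in (A) also bounds the cumulants from above. After decreasing $\delta$ if necessary, Lemma 1 and Proposition 1 prove our first theorem.

**Theorem 1 (Dimension-Free Removal of Spurious Minima).** *Let $r\ge4$ be even, $\delta>0$ and $\mu<\infty$. There are $t_0>0$ and $L$, depending only on $r,\delta,\mu$, with the following property. Suppose that every non-gaussian source is symmetric, has vanishing cumulants of orders $3,\dots,r-1$, and satisfies*
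$$|\operatorname{cum}_r(s_j)|\ge\delta,\qquad \mathbb Es_j^{2r+4}\le\mu .$$
*If $t\le t_0$ and the mixture (1) contains at least $L$ gaussian sources, then every stable matrix is separating. In particular, every local minimum of the mutual information on the orthogonal group is a global minimum. If the $r$-th cumulants have a common sign, the same holds with any number of gaussian sources, including none.*

For $r=4$, the hypotheses say only that the sources are symmetric, with kurtoses bounded away from zero and bounded twelfth moments.

## 5 Extending the Result to Arbitrary Sources

We now let the non-gaussian sources be any symmetric variables with all moments finite. Different sources may first depart from the gaussian at different orders.

**Most outputs of a stable matrix are gaussian.** The objective depends on $B$ only through the $n\times K$ matrix $U$ with rows $u_i$. By Gram–Schmidt, every smooth curve through $U$ of matrices with orthonormal columns extends locally to an orthogonal curve through $B$. Stability is thus a property of $U$, and it is preserved when zero rows are deleted.

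Costa's theorem [11] states that $\sigma\mapsto\exp\big(2H(X+\sqrt\sigma Z)\big)$ is concave for $\sigma>0$, whenever $X$ has finite variance and is independent of $Z$. For $u_i\ne0$, put $X=\sqrt t\sum_{j\le K}b_{ij}s_j$ and
$$\mathcal N_i(\lambda)=\exp\Big(2H\big(\sqrt\lambda\,X+\sqrt{1-\lambda t|u_i|^2}\,Z\big)\Big).$$
This is the perspective of Costa's function along an affine line, so it is concave. It tends to $2\pi e$ as $\lambda\to0$. Moreover $\mathcal N_i(1)<2\pi e$, because $y_i$ is non-gaussian by Cramér's decomposition theorem. Hence there is $c_i>0$ such that
$$\mathcal N_i(1+h)\le\mathcal N_i(1)(1-c_ih)\qquad\text{for small }|h|.$$

Suppose that more than $K(K+1)/2$ of the $u_i$ are nonzero. Then there is a nontrivial relation $\sum_i\lambda_iu_iu_i^T=0$ among them. The matrix with rows $\sqrt{1+\theta\lambda_i}\,u_i$ still has orthonormal columns, and along this curve
$$F(B(\theta))-F(B)\le\frac12\sum_i\log(1-c_i\lambda_i\theta).$$
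The right side has a strictly negative second derivative at $\theta=0$. After changing the sign of all $\lambda_i$ if necessary, its first derivative is nonpositive, so $B$ is not stable. This gives:

**Lemma 3.** *For every $0<t<1$, a stable matrix has at most $K(K+1)/2$ nonzero rows $u_i$.*

If $n>K(K+1)/2$, a stable matrix therefore has a row with $u_i=0$. By deleting zero rows we may assume that $n=K(K+1)/2+1$.

A zero row forces $\Lambda\succeq0$ in Lemma 1. To see this, use (16) for that row, with $w$ supported on the first $K$ coordinates. The left side of (9) vanishes, and its right side is $w^T\Lambda w$.

**Induction on the sources.** We claim that, for fixed source laws, fixed $n$ and all sufficiently small $t$, every stable matrix with some $u_i=0$ is separating. This is trivial for $K=0$.

Let $K\ge1$. The gaussian law is determined by its moments, so there is a least order $r\ge3$ at which some source has a nonzero cumulant. By symmetry, $r$ is even. Relabel so that $\kappa_1\ne0$. Assumption (A) holds for this $r$ and some $\mu$.

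Suppose that, along a sequence $t\to0$, there are stable matrices with a zero row and with no entry $\pm1$ in column 1. By Lemma 1 they satisfy (8) and (9) with $\varepsilon\to0$. Their multipliers are positive semidefinite, and they are bounded by (8). A subsequence therefore converges to a pair $(B,\Lambda)$ with $\Lambda\succeq0$ that satisfies (8) and (9) with $\varepsilon=0$.

In this limit, the rows and columns of $\Lambda$ with $\kappa_j=0$ vanish, so those indices can be counted among the gaussian ones. By Proposition 1(b), column 1 of the limit contains an entry $\pm1$. Along the subsequence, the corresponding $p_{i1}$ tends to $1$. By Lemma 2 it eventually equals $1$, a contradiction.

Thus source 1 is extracted exactly for all small $t$. Deleting its row and column leaves a stable matrix for the other $K-1$ sources, which still has a zero row. The claim follows by induction, and we have proved:

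**Theorem 2 (Removal of Spurious Minima for General Symmetric Sources).** *Let the $K$ non-gaussian sources be symmetric, with all moments finite. There is $t_0>0$, depending only on $K$ and on their laws, such that every stable matrix for the mixture (1) is separating whenever*
$$t\le t_0\qquad\text{and}\qquad n>\frac{K(K+1)}2 .$$
*In particular, every local minimum of the mutual information on the orthogonal group extracts all the non-gaussian sources.*

The choice $n=N(N+1)/2+1$ requires no knowledge of $K$.

**Sources with only a finite variance.** Two blind operations bring every mixture of Section 2 within the scope of Theorem 2.

First, replace $x$ by $(x-x')/\sqrt2$, where $x'$ is an independent observation. The sources become symmetric, and by Cramér's theorem the non-gaussian ones remain non-gaussian.

Second, keep each resulting observation $x$ with probability $e^{-|x|^2/N}$. This is the gaussian damping of [12]. By Jensen's inequality, the expected fraction kept is at least $1/e$. Since $|x|^2=\sum_js_j^2$, the sources remain independent, and each law is reweighted by $e^{-s_j^2/N}$. They now have all moments, and a reweighted law is gaussian only if it was gaussian before. The new covariance has the form $A\Sigma A^T$ with $\Sigma$ diagonal. Multiplying the data by its inverse square root gives a sphered mixture with the original matrix $A$.

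**The noise cannot be omitted.** The following example adapts the mechanism of [4, 5] to any fixed $n\ge2$. Let $K=2$ and let both sources be random signs. Then
$$H(y_i)=\tfrac12\log\big(2\pi e(1-t|u_i|^2)\big)+I_i,$$
where $I_i$ is the mutual information between $y_i$ and $b_{i1}s_1+b_{i2}s_2$. Let $U^*$ have rows $(1,\pm1)/\sqrt2$, followed by zero rows. At $U^*$ we have $I_1+I_2\le3\log2$.

Consider $U$ at a small fixed Frobenius distance $\rho$ from $U^*$. The rows beyond the second lower the objective by at most $\rho^2$. If $1-t|u_i|^2\ge2^8(1-t)$ for $i=1$ or $2$, the first two rows raise it by at least $\log2$. Otherwise, as $t\to1$, these two rows approach an orthogonal pair rotated away from $U^*$. Each of the two signals then takes four separated values, so $I_1+I_2\to4\log2$ uniformly. For $t$ close to $1$, the objective therefore has a non-separating local minimum within distance $\rho$ of $U^*$.

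## 6 Conclusions

Gaussian components do not move the separating minima of the mutual information, but they can be used to eliminate all the other minima. For symmetric sources with bounded twelfth moments and kurtoses bounded away from zero, a fixed amount of noise and a fixed number of gaussian channels suffice in every dimension. For general symmetric sources with all moments finite, quadratically many channels and a source-dependent noise level suffice. After differencing and thinning, the latter result covers every finite-variance ICA model. We have not determined the least admissible noise level or number of channels, and we have not studied the objective estimated from a finite sample.
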